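# A PRODUCT LAW FOR LEARNWARE SPECIFICATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learnware dock picks models for a user by reading short specifications instead of running the models. Experiments with Parameter Vector (PAVE) specifications show that this can beat fine-tuning when data are scarce. We determine how large the advantage can be. Suppose the dock holds $N$ specifications of $b$ bits and returns $q$ models to a user who has $n$ examples. For every task family, specification and reuse method, the system's guarantee is matched, up to a small constant loss in confidence, by a learner with no repository and $O(n+nb/\log(N/q))$ examples. This product law is attained in the tangent kernel regime. A whitened and hashed form of PAVE achieves the minimax error up to constants, for every kernel spectrum and every repository of black-box models. When features must be learned, the gain can be far smaller. For single-index models in dimension $d$ with generative exponent $k_\star$, the optimal number of examples is of order $\min\{d,(1+d/b)^{k_\star}\log N\}$.

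## 1 INTRODUCTION

*Effective samples = User samples × Specification bits / log(Candidates).* Consider a user with a few labeled examples, and a repository in which some developer has already solved her task. If she could run all $N$ models on her data, about $\log N$ examples would locate a good one, however hard the task is to learn. The learnware paradigm (Zhou, 2016; Zhou and Tan, 2024) replaces this costly evaluation by a comparison of short *specifications*, prepared before the user arrives.

Shi et al. (2026) study the PAVE specification of Tan et al. (2025), which records how a shared pre-trained network moves when it is fitted to a model or a task. They relate PAVE similarity to a maximum mean discrepancy (MMD), and they bound the effect of low-rank compression on that similarity. In their experiments, the identified models often outperform few-shot fine-tuning.

Those theorems concern similarities rather than the user's error. They also leave open how the method's two economies, short specifications and few examples, interact. A few-shot task vector is mostly noise, so all of its cosines are small, and a small additive distortion can reorder them. Can a short specification really replace per-model evaluation? How much data can it save? Could a different specification save much more?

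We answer these questions up to constant factors. Write $L=\ln(N/q)$. Our contributions are as follows.

- **A limit on all specifications.** A $b$-bit specification multiplies the user's sample size by at most $O(1+b/L)$. This holds for arbitrary tasks and bounded losses, and for any fine-tuning, merging or ensembling of the returned models (Theorem 2).
- **A specification that reaches the limit.** We construct one from parameter vectors, and obtain the minimax error of learnware identification for every tangent kernel spectrum (Theorems 4 and 5).
- **The law under feature learning.** For single-index models we find the whole trade-off between bits and examples. It follows the product law only when the generative exponent is one (Theorem 7).

## 2 PROBLEM SETUP

A task $w\in\mathcal W$ has a data distribution $P_w$. A predictor $h$ has utility $U(h,w)\in[0,1]$, for example the indicator that its error is below a target. Tasks may differ in their inputs, labels and losses. An $(N,q,b,n)$-*system* has three stages.

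1. Developer $j\in[N]$ submits a model and a specification $\tau_j\in\{0,1\}^b$. The specification does not depend on the other submissions or on the future user.
2. A user with task $w$ draws $S\sim P_w^n$ and sends the dock a message computed from $S$.
3. From this message and $\tau_1,\dots,\tau_N$, the dock chooses a set $A$ of $q$ learnwares. The user downloads them and builds any predictor $\hat h$ from them and $S$.

All parties may use a common pre-trained model and shared randomness $R$.

Our lower bounds hold in the setting most favorable to the system. The user may send all of $S$. Each developer has solved a task $w_j$ perfectly, so $\tau_j=\tau_j(w_j)$, and downloading learnware $j$ reveals $w_j$ itself. Private randomness, including the sampling of training data, is absorbed into $R$. The system has **value** $v$ if $\mathbb E\,U(\hat h,w)\ge v$ for every $w$ and every repository $(w_1,\dots,w_N)\in\mathcal W^N$ that contains $w$.

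A *learner* has examples and the pre-trained model, but no repository. For a prior $\mu$, let $\operatorname{Bayes}_\mu(m)$ be the supremum of the average utility over learners with $m$ examples. Information is measured in nats. The letters $c,C$ denote positive constants that may change between occurrences.

## 3 METHODOLOGY

Section 3.1 gives the product law, Section 3.2 constructs the specification, and Section 3.3 shows that the two match. The longer proofs are in the appendices.

### 3.1 THE PRODUCT LAW FOR ARBITRARY SPECIFICATIONS

To single out the right learnware, its specification must share about $L$ nats with the user's sample. The system must work for every repository, including one whose models all agree with data seen earlier. So every further batch of $n$ examples must reveal about $L$ *new* nats of the same specification, until the task has been learned. With $b$ bits this can happen only about $b/L$ times.

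To make this precise, fix a finitely supported prior $\mu$. Draw $w\sim\mu$, and then $Z_1,Z_2,\dots$ independently from $P_w$. For $\varepsilon\in(0,1)$, put
$$\varphi(m)=\frac1N\sum_{j=1}^N I\big(\tau_j(w);Z_1,\dots,Z_m\mid R\big),\qquad L_\varepsilon=L-\ln\frac{9e(1+L)}{\varepsilon^2}.$$
The function $\varphi$ is nondecreasing, with $\varphi(0)=0$ and $\varphi\le b\ln2$.

**Lemma 1.** *If the system has value $v$ and $L_\varepsilon>0$, then for every $m\ge0$,*
$$v\le \operatorname{Bayes}_\mu(m+n)+\frac{\varphi(m+n)-\varphi(m)}{L_\varepsilon}+\varepsilon. \tag{1}$$

The difficulty is that a system can succeed without finding the right learnware, by combining wrong ones. Appendix A controls all such combinations at once.

**Theorem 2 (product law).** *Suppose an $(N,q,b,n)$-system has value $v$, and $L_\varepsilon>0$. Let*
$$T=1+\left\lfloor\frac{b\ln2}{\varepsilon L_\varepsilon}\right\rfloor .$$
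*Then on every finite subfamily of $\mathcal W$, some learner with $nT$ examples has expected utility at least $v-2\varepsilon$ on every task.*

*Proof.* Average (1) over $m=0,n,\dots,(T-1)n$. The increments of $\varphi$ telescope, so every prior satisfies
$$\operatorname{Bayes}_\mu(nT)\ge v-\varepsilon-\frac{b\ln2}{TL_\varepsilon}>v-2\varepsilon .$$
The utility vectors of randomized learners form a bounded convex set in finite dimension. Apply the minimax theorem to its closure. The last inequality is strict, uniformly in $\mu$, so an actual learner achieves $v-2\varepsilon$. ∎

In all applications the utility is a success indicator, $v=0.9$, $\varepsilon=1/20$ and $L\ge25$. Then $L_\varepsilon\ge L/2$, and we obtain two working forms:
$$\operatorname{Bayes}_\mu(nT)\ge0.8\quad\text{with } T\le1+28b/L, \tag{2}$$
$$\operatorname{Bayes}_\mu(m+n)\le 3/4\ \Longrightarrow\ \varphi(m+n)-\varphi(m)\ge L/20 . \tag{3}$$

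**Corollary 3.** *Let the tasks be binary classifiers under a fixed input distribution. Suppose $\Pi$ of them pairwise disagree with probability more than $2\delta$. A system with $L\ge25$ that achieves error at most $\delta$ with probability $0.9$ satisfies*
$$n(1+28b/L)\ge\log_2\Pi-1 .$$

*Proof.* Take $\mu$ uniform on these classifiers. Given its inputs and coins, a learner with $m$ labels has at most $2^m$ outputs. Each is $\delta$-close to at most one of the classifiers. Hence $\operatorname{Bayes}_\mu(m)\le2^m/\Pi$, and (2) applies. ∎

Per-model evaluation needs $O(\delta^{-1}\ln N)$ examples here. Matching this with $q=1$ forces $b+\ln N\ge c\,\delta\log\Pi$. Conversely, it suffices to name the nearest point of a $\delta/8$-cover. So at constant accuracy, a specification that fully replaces evaluation must be about as long as an approximate description of the model.

### 3.2 HASHED PARAMETER VECTOR SPECIFICATION

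Following PAVE, represent model $j$ by a vector $\theta_j$. Let each user example provide an unbiased estimate $g_i$ of a task vector $\theta$, such as a gradient at the pre-trained weights.

**Theorem 4.** *Fix $\eta\in(0,1]$, $\beta\in(0,1/2]$, $\sigma\ge1$ and $V\ge0$, and let $b\ge C_\eta\ln(2Nn/\beta)\ln(2n)$. There is a scheme with $b$-bit specifications that has the following guarantee.*

*Let $\theta,\theta_1,\dots,\theta_N$ be any points of the Euclidean unit ball, in any dimension. Let $g_1,\dots,g_n$ be i.i.d. with mean $\theta$ and covariance $\Sigma$, where $\|\Sigma\|_{\rm op}\le\sigma^2$ and $\operatorname{tr}\Sigma\le V$. With probability at least $1-\beta$, the dock returns an index $\hat\jmath$ with*
$$\|\theta_{\hat\jmath}-\theta\|^2\le(1+\eta)\min_j\|\theta_j-\theta\|^2+C_\eta\frac{\ln(2N/\beta)}{n}\Big(\sigma^2+\frac Vb\Big).$$
*For fixed $\eta$, the dock runs in time polynomial in $N,n,b$ and $1/\beta$.*

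The user's empirical mean has squared error $\operatorname{tr}\Sigma/n$. The theorem divides this term by about $b/\ln N$.

Storing a random projection at high precision would waste a logarithmic factor. We store projections at geometrically spaced resolutions, with fewer coordinates at coarser resolutions. Each rounded projection is kept only through its norm and a *linear hash*. The dock cannot recover one model's projection from this. It can recover the *difference* of two nearby projections, which is enough to compare two models. The user sends only projected averages of the $g_i$. Appendix B gives the details.

If $\theta_j$ is developer $j$'s mean gradient, then $\|\theta_j-\theta\|$ is an MMD for the gradient kernel of Shi et al. (2026). Theorem 4 then gives a few-shot guarantee for that criterion, with no common input distribution. To control prediction error, we whiten the vectors first.

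### 3.3 OPTIMALITY FOR TANGENT KERNELS

Fix a known input distribution, and let $\|\cdot\|$ denote its $L^2$ norm. Let the kernel have orthonormal eigenfunctions $\psi_i$ and eigenvalues $1\ge\lambda_1\ge\lambda_2\ge\cdots$, padded with zeros if the rank is finite. The tasks are
$$y=f(x)+\mathcal N(0,1),\qquad f\in\mathcal F=\Big\{\sum_i f_i\psi_i:\ \sum_i f_i^2/\lambda_i\le1\Big\}.$$
We assume $\mathbb E[f^2u^2]\le\kappa\|u\|^2$ for all $f\in\mathcal F$ and all $u$ in the span of the $\psi_i$. This holds if the kernel is bounded by $\kappa$. It also holds if the features have bounded kurtosis, with $\kappa=3$ for Gaussian features.

The classical minimax rate for learning $\mathcal F$ from $m$ examples is
$$\rho(m)=\min_{d\ge0}\{\lambda_{d+1}+d/m\}.$$
The models $h_j$ may be any functions with $\|h_j\|\le1$. They need not lie in $\mathcal F$, and they may be of any quality. Let $\Delta(N,q,b,n)$ be the infimum of the $\delta$ for which some system achieves
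$$\|\hat h-f\|^2\le2\min_j\|h_j-f\|^2+\delta$$
with probability $0.9$, for every $f\in\mathcal F$ and every such repository.

**Theorem 5.** *Suppose $L=\ln(N/q)\ge25$ and $b\ge C\ln(2Nn)\ln(2n)$. For every spectrum,*
$$\Delta(N,q,b,n)\ \asymp\ \rho\!\left(\frac{nb}{L}\right)+\min\Big\{\rho(n),\frac{\ln N}{n}\Big\},$$
*with constants that depend only on $\kappa$.*

The second term is the error that remains even when the user downloads every model. The first is the whole cost of using specifications, and it is the one that Theorem 2 predicts.

The upper bound applies Theorem 4 to
$$\theta_h=\big(\langle h,\psi_1\rangle,\dots,\langle h,\psi_d\rangle,\ \|h-\Pi_dh\|\big),\qquad g=y\,\big(\psi_1(x),\dots,\psi_d(x),\ 0\big), \tag{4}$$
where $\Pi_d$ projects onto $\psi_1,\dots,\psi_d$. For a linearized network with its initial output subtracted, the first $d$ entries of $\theta_h$ are the least-squares model vector in whitened coordinates. The last entry charges the model for whatever these coordinates fail to represent. The vector $g$ is the whitened negative gradient of the user's loss. The proof is in Appendix C.

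## 4 ANALYSIS

### 4.1 CHOOSING THE SPECIFICATION LENGTH

Take $q=1$ and $n\ge\ln N$. Within the range of Theorem 5, the orders of magnitude are as follows.

| Spectrum | No repository | $b$-bit specifications | Bits that match per-model evaluation |
|---|---|---|---|
| $d\ge\ln N$ unit eigenvalues | $\min\{1,\frac dn\}$ | $\min\{1,\frac{d\ln N}{nb}\}+\frac{\ln N}{n}$ | $d$ |
| $\lambda_i=i^{-\alpha}$ | $n^{-\frac{\alpha}{\alpha+1}}$ | $\big(\frac{\ln N}{nb}\big)^{\frac{\alpha}{\alpha+1}}+\frac{\ln N}{n}$ | $\big(\frac{n}{\ln N}\big)^{1/\alpha}$ |

Below the length in the last column, bits and examples are interchangeable. Returning more models helps only through $\ln(N/q)$. In particular, downloading $\sqrt N$ models instead of one improves the error by at most a constant factor.

### 4.2 SERVING USERS WITH DIFFERENT SAMPLE SIZES

Our encoder uses $n$, which a developer may not know. Concatenating the specifications for $J$ sample sizes multiplies the length by $J$. This cost is necessary.

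**Proposition 6.** *Take $d$ unit eigenvalues, $L\ge25$, and sample sizes $n_i=4^in_0$ for $i\in[J]$. Suppose the same encoders achieve additive error $d/(Gn_i)$ at every $n_i$, where $G\ge C$ and $Gn_0\ge Cd$. Then $b\ge cJGL$.*

Different sample sizes consume disjoint increments of $\varphi$; see Appendix C.

### 4.3 BEYOND THE TANGENT REGIME

Let the tasks be unit vectors $w\in\mathbb R^d$, with $x\sim\mathcal N(0,I_d)$. The label depends on $x$ only through $z=\langle w,x\rangle$, by a fixed known channel. Let $H_r$ be the orthonormal Hermite polynomials, and put
$$\zeta_r(y)=\mathbb E[H_r(z)\mid y],\qquad c_r=\mathbb E\,\zeta_r(y)^2,\qquad \Gamma=\sum_{r\ge1}c_r .$$
Here $\Gamma$ is the $\chi^2$-information between $z$ and $y$. We assume $0<\Gamma<\infty$, which holds for every informative channel with finitely many labels. The *generative exponent* $k_\star$ is the least $r\ge1$ with $c_r>0$ (Damian et al., 2024).

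Call a unit vector $\hat w$ successful if $|\langle\hat w,w\rangle|\ge1/2$. Let $n^\star$ be the least $n$ for which an $(N,1,b,n)$-system has value $0.9$.

**Theorem 7.** *For all $N,d\ge C$ and all $b\ge1$,*
$$n^\star\asymp\min\big\{d,\ (1+d/b)^{k_\star}\ln N\big\},$$
*with constants that depend only on the channel.*

Learning alone takes order $d$ examples, so $k_\star=1$ attains the product law. For $k_\star\ge2$, specifications with fewer than $d^{1-1/k_\star}(\ln N)^{1/k_\star}$ bits save at most a constant factor, even with unlimited computation. The proof is in Appendix D.

## 5 RELATED WORK

**Learnware.** Existing guarantees analyze particular specifications, chiefly reduced kernel mean embeddings (Wu et al., 2023; Zhou and Tan, 2024) and PAVE (Shi et al., 2026). The use of parameter changes as specifications is due to Tan et al. (2025). We know of no earlier bound on the sample savings of all specifications.

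**Identification from compressed data.** The closest work is on identification systems (Willems et al., 2003; Westover and O'Sullivan, 2008; Tuncel, 2009). It gives asymptotic trade-offs between storage and database size, for independent entries from a known memoryless source. The principle that $\ln N$ cannot exceed the information between a stored description and the query comes from there. For an isotropic Gaussian source at a known scale, that principle already points to the order $d\ln N/(nb)$. Hadar et al. (2019) and Feldman et al. (2025) prove related trade-offs through strong data processing inequalities for specific distributions. Theorem 2 needs no such inequality and allows arbitrary reuse. Theorems 4 and 5 hold for worst-case repositories, whose distances may lie at all scales.

**Selection and sketching.** The rate $\ln N/n$ is classical in aggregation (Tsybakov, 2003). Recent hypothesis selection algorithms (Aamand et al., 2025; Kale et al., 2026) query the candidates after the data arrive, which a specification is meant to avoid. Our construction borrows linear hashing of differences from Körner and Marton (1979), one sketch per scale from Kushilevitz et al. (2000), and min-max medians of means from Lecué and Lerasle (2020). Our lower bound combines decorrelation by conditioning (Raghavendra and Tan, 2012) with a sample compression argument (Littlestone and Warmuth, 1986).

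**Single-index models.** Damian et al. (2024) introduced the generative exponent to describe computational hardness, and Dudeja and Hsu (2022) prove memory bounds for related models. Using hypercontractivity to bound the effect of a short message follows Gavinsky et al. (2007).

## 6 CONCLUSION AND DISCUSSIONS

A dock multiplies the user's data by at most the order of $1+b/\ln(N/q)$. Parameter vectors, once whitened and hashed, achieve this in the tangent regime. For single-index models with generative exponent above one, no specification achieves it across the range of lengths.

The results have limits. The constants are not optimized, and the lower bounds need $N/q$ to exceed a large constant. The learner in Theorem 2 may be inefficient, so a dock can still save computation. Theorem 5 assumes a common known input distribution and exact coefficients in (4). We prove no privacy guarantee. Specifications computed jointly from the whole repository are outside our model.

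## A DETAILS ON THE PRODUCT LAW

*Proof of Lemma 1.* Put $s=\varepsilon/3$ and $K=s^2e^L/(1+L)$. Then
$$\ln K-1=L_\varepsilon,\qquad \frac{qK}{N}\le s,\qquad \frac KN\ln\binom Nq\le\frac{Kq(1+L)}{N}=s^2. \tag{5}$$

**Step 1: a hard repository.** Let $D=(Z_1,\dots,Z_m)$ and $S=(Z_{m+1},\dots,Z_{m+n})$. Let $\nu$ be the posterior of $w$ given $D$. Place $w$ in a uniformly random slot, and fill the other slots with independent draws from $\nu$. Given $w$, the sample $S$ is independent of this repository. So the system has expected utility at least $v$ in this experiment.

Condition on $D$ and $R$ until the last step. Let $Q=\sum_w\nu(w)P_w^n$ and $\Lambda(w,S)=\frac{dP_w^n}{dQ}(S)$. Let $\mathbb E_0$ refer to the experiment in which $S\sim Q$ and $w_1,\dots,w_N\sim\nu$ are all independent. The conditional utility equals
$$\frac1N\sum_{j=1}^N\mathbb E_0\big[\Lambda(w_j,S)\,U(\hat h,w_j)\big]. \tag{6}$$
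Put $\Lambda_j=\mathbb E_0[\Lambda(w_j,S)\mid\tau_j,S]$. This is the density of the joint law of $(\tau_j(w),S)$ with respect to the product of its marginals. We split (6) into three parts.

**Step 2: slots with $\Lambda_j>K$.** Under that joint law, $\mathbb E\ln\Lambda_j=I_j:=I(\tau_j(w);S)$ and $\mathbb E[1/\Lambda_j]\le1$. Since $\ln t-1+1/t\ge0$ for all $t>0$,
$$I_j\ge\mathbb E[\ln\Lambda_j-1+1/\Lambda_j]\ge(\ln K-1)\Pr(\Lambda_j>K).$$
This probability equals $\mathbb E_0[\Lambda(w_j,S)\mathbf 1\{\Lambda_j>K\}]$. So these slots contribute at most $\sum_jI_j/(NL_\varepsilon)$.

**Step 3: downloaded slots with $\Lambda_j\le K$.** The set $A$ is a function of $S$ and the specifications. Conditioning on these bounds the contribution by
$$\frac1N\,\mathbb E_0\sum_{j\in A}\Lambda_j\mathbf 1\{\Lambda_j\le K\}\le \frac{qK}N\le s .$$

**Step 4: the remaining slots.** For a fixed predictor $h$, define
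$$X_j(h)=\mathbf 1\{\Lambda_j\le K\}\,\mathbb E_0[\Lambda(w_j,S)U(h,w_j)\mid\tau_j,S]\in[0,K].$$
Condition on $S$, all specifications and the downloaded tasks. Then $\hat h$ is fixed, and each $w_j$ with $j\notin A$ has law $\nu(\cdot\mid\tau_j)$. So the remaining contribution is $\frac1N\mathbb E_0\sum_{j\notin A}X_j(\hat h)$.

For each fixed $q$-set $A'$, let $h_{A'}$ be the predictor that the user would build from $S$ and $(w_j)_{j\in A'}$. Put $Y_{A'}=\sum_{j\notin A'}X_j(h_{A'})$. Given $S$ and $(w_j)_{j\in A'}$, the summands are independent. Each has mean at most
$$\alpha(S):=\sup_h\sum_w\nu(w)\Lambda(w,S)U(h,w)\le1,$$
which is the best posterior utility given $D$ and $S$. By convexity, $e^{sX/K}\le1+(e^s-1)X/K$ for $X\in[0,K]$. Therefore
$$\mathbb E_0\big[e^{sY_{A'}/K}\mid S\big]\le\exp\big(N\alpha(S)(e^s-1)/K\big).$$
Sum over $A'$ and apply Jensen's inequality. Using (5) and $e^s-1\le s+s^2$,
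$$\frac1N\mathbb E_0\Big[\max_{A'}Y_{A'}\,\Big|\,S\Big]\le\alpha(S)\frac{e^s-1}{s}+\frac{K}{sN}\ln\binom Nq\le\alpha(S)+2s .$$

**Step 5: averaging.** Add the three contributions, and average over $D$ and $R$. The mean of $\alpha(S)$ is $\operatorname{Bayes}_\mu(m+n)$. By the chain rule, the mean of $\sum_jI_j/N$ is $\varphi(m+n)-\varphi(m)$. Finally, $3s=\varepsilon$. ∎

## B DETAILS ON THE HASHED SPECIFICATION

*Proof of Theorem 4.* Set $\gamma=\eta/1540$, $B=3/\gamma$ and $M=\lceil8\ln(2N^2/\beta)\rceil$. Let $k=\lceil c_\eta b\rceil$ for a small $c_\eta>0$, and put
$$n'=\lfloor n/M\rfloor,\qquad a_0^2=\frac{\sigma^2+V/k}{n'},\qquad \ell=\big\lceil C\gamma^{-2}\ln(2Nnk/\beta)\big\rceil .$$
All distances are at most 2, so the claim is trivial if $n<M$ or $a_0>1$. Otherwise let $a_s=2^sa_0$ for $s=0,\dots,\bar s$, where $\bar s$ is the first index with $a_{\bar s}\ge1$. Since $a_0\ge n^{-1/2}$, there are $O(\ln(2n))$ scales. Let $k_s$ be the least multiple of $\ell$ that is at least $4^{-s}k$.

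**Step 1: encoding.** Fix a prime $p\in[(10B)^\ell,2(10B)^\ell]$. The shared randomness consists of standard Gaussian matrices $G_s$ with $k_s$ rows, and a uniformly random linear map $\operatorname{hash}:\mathbb Z_p^\ell\to\mathbb Z_p$.

At each scale, developer $j$ rounds $G_s\theta_j/a_s$ to the nearest integer vector $u_{j,s}$, and cuts it into blocks of length $\ell$. The specification contains the hash of each block. It also contains the integer $\|u_{j,s}\|^2$, capped at $9nk_s$. Its total length is at most $C_\eta(k+\ell\ln(2n))$. This is at most $b$ when $c_\eta$ is small and the constant in the hypothesis on $b$ is large.

The user forms the means $\bar g_1,\dots,\bar g_M$ of $M$ disjoint groups of $n'$ examples. She sends all the vectors $G_s\bar g_l$.

**Step 2: a good event.** Let $\mathcal B=\{x\in\mathbb Z^\ell:\|x\|\le B\sqrt\ell\}$. Comparing volumes gives $|\mathcal B|\le(2\pi e)^{\ell/2}(B+\frac12)^\ell\le(5B)^\ell$. With probability at least $1-\beta/2$, the following hold for all $s,i,j$.

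- **(a)** $\|G_s(\theta_j-\theta)\|=(1\pm\gamma)\sqrt{k_s}\,\|\theta_j-\theta\|$. For $x\in\{\theta_j,\theta_i-\theta_j\}$, each block of $G_sx$ has norm at most $2\sqrt\ell\,\|x\|$.
- **(b)** $\|G_s\Sigma^{1/2}\|_{\rm op}\le2\sigma\sqrt{k_s}+\sqrt V$.
- **(c)** No block $x$ of $u_{i,s}-u_{j,s}$ has the same hash as a point of $\mathcal B\setminus\{x\}$.

Each instance of (a) fails with probability at most $2e^{-c\gamma^2\ell}$, by the $\chi^2$ tail bound. For (b), the Chevet–Gordon inequality (Gordon, 1985) states that
$$\mathbb E\|G_s\Sigma^{1/2}\|_{\rm op}\le\sqrt{k_s\|\Sigma\|_{\rm op}}+\sqrt{\operatorname{tr}\Sigma}.$$
This norm is $\sigma$-Lipschitz in $G_s$, so (b) fails with probability at most $e^{-k_s/2}$.

Given (a), the cap in Step 1 is inactive. Also, for a block $x$ as in (c) and $x'\in\mathcal B\setminus\{x\}$, the entries of $x-x'$ have size at most $(4\sqrt n+1+B)\sqrt\ell<p$. Hence $x-x'\not\equiv0\pmod p$, and each instance of (c) fails with probability at most $|\mathcal B|/p\le2^{-\ell}$. A union bound proves the claim. Fix shared randomness satisfying (a)–(c).

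**Step 3: decoding differences.** For a pair $(i,j)$, the dock subtracts the two lists of hashes. It takes the smallest $s$ at which every resulting value is the hash of a point of $\mathcal B$. By (c), these points are the true blocks of $u_{i,s}-u_{j,s}$. Enumerating $\mathcal B$ takes time $(2Nnb/\beta)^{C_\eta}$.

Let $D=\|\theta_i-\theta_j\|$. By (a), each true block has norm at most $(2D/a_s+1)\sqrt\ell$. So decoding succeeds whenever $a_s\ge\gamma D$, and in particular at $\bar s$. Write $r_j=\|\theta_j-\theta\|$. The chosen scale satisfies
$$a_s^2\le\max\{a_0^2,4\gamma^2D^2\}\le a_0^2+8\gamma^2(r_i^2+r_j^2). \tag{7}$$
This scale does not depend on the user's data.

**Step 4: comparing two models.** At this scale, put $P=G_s/\sqrt{k_s}$ and $z_j=a_su_{j,s}/\sqrt{k_s}$. Then $\|z_j-P\theta_j\|\le a_s/2$ and $\|z_i-z_j\|\le Ba_s$. The dock can compute
$$\widehat D(i,j)=\operatorname*{median}_{l\le M}\Big\{\|z_i\|^2-\|z_j\|^2-2\langle z_i-z_j,P\bar g_l\rangle\Big\}.$$
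Each of the $M$ terms has mean $\|z_i-P\theta\|^2-\|z_j-P\theta\|^2$. By (b) and $k_s\ge4^{-s}k$, its standard deviation is at most
$$2Ba_s\,\frac{2\sigma+\sqrt{V/k_s}}{\sqrt{n'}}\le2Ba_s(2a_0+a_s)\le6Ba_s^2 .$$
By the Chebyshev and Hoeffding inequalities, the median is within $12Ba_s^2=36a_s^2/\gamma$ of this mean, except with probability $e^{-M/8}$. So this holds for all pairs with probability at least $1-\beta/2$.

By (a), $\big|\|z_j-P\theta\|-r_j\big|\le\gamma r_j+a_s/2$. Hence $\big|\|z_j-P\theta\|^2-r_j^2\big|\le4\gamma r_j^2+a_s^2/\gamma$. Combining these bounds with (7),
$$\big|\widehat D(i,j)-(r_i^2-r_j^2)\big|\le\xi(r_i^2+r_j^2)+E,\qquad \xi=308\gamma=\frac\eta5,\quad E=\frac{38a_0^2}{\gamma}. \tag{8}$$

**Step 5: selection.** The dock returns an index $\hat\jmath$ minimizing $\max_j\widehat D(\hat\jmath,j)$. Let $*$ minimize $r_j$. By (8),
$$(1-\xi)r_{\hat\jmath}^2-(1+\xi)r_*^2-E\le\widehat D(\hat\jmath,*)\le\max_j\widehat D(*,j)\le2\xi r_*^2+E .$$
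Since $(1+3\xi)/(1-\xi)\le1+\eta$, we get $r_{\hat\jmath}^2\le(1+\eta)r_*^2+3E$. Substituting $a_0$ finishes the proof. ∎

## C DETAILS ON TANGENT KERNELS

We use a standard form of Assouad's lemma.

**Lemma 8.** *Let $f=f_0+\sqrt{t/d}\sum_{i\le d}\omega_i\psi_i$, where $f_0$ is fixed, the $\omega_i$ are independent uniform signs, and $0<t\le d/(100m)$. A learner with $m$ examples achieves $\|\hat h-f\|^2\le t/10$ with probability less than $2/3$.*

*Proof.* Flipping one sign changes the law of the sample by Kullback–Leibler divergence $2mt/d\le1/50$. By Pinsker's inequality, the total variation distance is at most $0.1$. So the sign of $\langle\hat h-f_0,\psi_i\rangle$ is wrong with probability at least $0.45$. More than a tenth of the signs are then wrong with probability at least $0.35/0.9>1/3$. Each wrong sign costs at least $t/d$. ∎

We also need
$$\rho(m)\le2\max_{d\ge1}\min\{\lambda_d,d/m\}. \tag{9}$$
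To see this, let $d$ be the first index with $\lambda_d\le d/m$. Then $\rho(m)\le\lambda_d+(d-1)/m$, and each summand is at most the maximum in (9).

*Proof of Theorem 5.*

**Step 1: the first lower bound.** Since $b\ge L$, (2) gives an $m\le29nb/L$ with $\operatorname{Bayes}_\mu(m)\ge0.8$ for every finitely supported prior on $\mathcal F$. Here success means error at most the system's $\delta$. Take $d$ maximizing (9). Apply Lemma 8 with $f_0=0$ and $t=\min\{\lambda_d,d/(100m)\}$; this cube lies in $\mathcal F$. We obtain
$$\delta\ge t/10\ge c\,\rho(m)\ge c\,\rho(nb/L)/29 .$$

**Step 2: the second lower bound.** Take $d$ maximizing (9) for $m=n$, and let $d'=\min\{d,\lfloor\log_2N\rfloor\}$. Fix a repository containing the whole cube of dimension $d'$, with $t=\min\{\lambda_{d'},d'/(100n)\}$. On this fixed repository, the system is a learner with $n$ examples. Lemma 8 gives $\delta\ge t/10\ge c\min\{\rho(n),\ln N/n\}$.

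**Step 3: the upper bound.** For any $d$, the vector $g$ in (4) has mean $\theta=(f_1,\dots,f_d,0)$. Since $\mathbb E[y^2u^2]\le(\kappa+1)\|u\|^2$, we may take $\sigma^2=\kappa+1$ and $V=(\kappa+1)d$. Moreover,
$$\|\theta_h\|\le1,\qquad\|\theta_h-\theta\|=\|h-\Pi_df\|,\qquad\|f-\Pi_df\|^2\le\lambda_{d+1}. \tag{10}$$

Suppose $\rho(n)\le\ln N/n$. The user ignores the dock and estimates the coefficients by the mean of the $g_i$, with $d$ attaining $\rho(n)$. Markov's inequality gives error $C_\kappa\rho(n)$ with probability $0.9$.

Otherwise, let $d$ attain $\rho(nb/L)$, and split the repository into $q$ groups of size at most $\lceil N/q\rceil$. Apply Theorem 4 within each group, using half of the examples, $\eta=0.1$ and $\beta=0.05$. Only the group containing the best model $h_*$ needs to succeed. Its additive error is at most $C_\kappa(L/n)(1+d/b)$.

The user downloads the $q$ winners and chooses among them by Theorem 4, with the other examples and fresh randomness. She holds these models, so she can use arbitrarily long specifications. This adds error at most $C_\kappa\ln(2q)/n$. With probability $0.9$,
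$$\|\theta_{\hat h}-\theta\|^2\le1.1^2\,\|\theta_{h_*}-\theta\|^2+C_\kappa\Big(\frac{dL}{nb}+\frac{\ln N}{n}\Big).$$
Convert both sides using (10) and $(x+y)^2\le1.1x^2+11y^2$. Since $1.1^4<2$, the additive error is at most $C_\kappa(\lambda_{d+1}+dL/(nb)+\ln N/n)$. ∎

*Proof of Proposition 6.* Decreasing $G$ by at most a factor of two, assume it is a multiple of 8000. Let $m_i=Gn_i/4000$, which is at least $d$. Take as prior
$$f=\sum_{r=1}^{\bar r}2^{-r}d^{-1/2}\sum_{l\le d}\omega_{r,l}\psi_l\in\mathcal F,$$
with independent uniform signs and $\bar r$ large. For each $i$, choose $r$ with $d/(400m_i)<4^{-r}\le d/(100m_i)$. Reveal all the other layers and apply Lemma 8. For the target error $d/(4000m_i)=d/(Gn_i)$, it gives $\operatorname{Bayes}_\mu(m_i)\le2/3$.

By (3), $\varphi$ grows by at least $L/20$ on each of the $G/8000$ consecutive intervals of length $n_i$ in $[m_i/2,m_i]$. These ranges are disjoint for different $i$, and $\varphi$ depends only on the prior and the encoders. Hence $b\ln2\ge JGL/160000$. ∎

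## D DETAILS ON SINGLE-INDEX MODELS

*Proof of Theorem 7.* Write $k=k_\star$, and note that $L=\ln N$.

**Step 1: reduction to information.** Let $\mu$ be uniform on $\{\pm d^{-1/2}\}^d$. Let $Q$ be the product of the marginals of $x$ and $y$. The Hermite expansion of $dP_w/dQ$ is $1+\sum_{r\ge k}\zeta_r(y)H_r(\langle w,x\rangle)$, so
$$\mathbb E_Q\Big[\frac{dP_w}{dQ}\frac{dP_{w'}}{dQ}\Big]=1+\sum_{r\ge k}c_r\langle w,w'\rangle^r\le\exp\big(\Gamma|\langle w,w'\rangle|^k\big). \tag{11}$$
In particular, $m$ examples carry at most $m\Gamma$ nats about $w$. By Hoeffding's inequality, a fixed $\hat w$ succeeds on a set of $\mu$-mass at most $2e^{-d/8}$. Fano's inequality gives
$$\operatorname{Bayes}_\mu(m)\le\frac{m\Gamma+\ln2}{d/8-\ln2}\le\frac34\qquad\text{for } m\le cd. \tag{12}$$

If $n>cd$, the lower bound holds. Otherwise (3) with $m=0$ gives a deterministic $b$-bit encoder $\tau$ with $I(\tau(w);S)\ge L/20$. Thus $n\ge L/(20\Gamma)$.

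For $k=1$, (2) and (12) also give $n(1+28b/L)\ge cd$. Together these two inequalities prove the lower bound in that case.

**Step 2: the lower bound for $k\ge2$.** Let $F$ be a fiber of $\tau$, with mass $e^{-\beta}$. Draw $w,w'$ independently and uniformly from $F$.

The small-set expansion theorem (O'Donnell, 2014, Chapter 9) states that $\langle\mathbf 1_F,T_\alpha\mathbf 1_F\rangle\le\mu(F)^{2/(1+\alpha)}$ for $\alpha\in[0,1]$, where $T_\alpha$ is the noise operator. By Fourier expansion, replacing $\alpha$ by $-\alpha$ does not increase the left side. The kernel of $T_{\tanh s}$ is $e^{sd\langle w,w'\rangle}/\cosh^ds$. So for all real $s$,
$$\mathbb E\,e^{sd\langle w,w'\rangle}\le\exp\big(ds^2/2+2\beta|s|\big).$$
Hence $Y=(|\langle w,w'\rangle|-2\beta/d)_+$ satisfies $\Pr(Y>t)\le2e^{-dt^2/2}$, and $\mathbb E\,e^{dY^2/4}\le3$. Since $Y\le1$ and $k\ge2$,
$$|\langle w,w'\rangle|^k\le2^{k-1}\big((2\beta/d)^k+Y^2\big).$$
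Take $c$ in Step 1 small enough that $2^{k-1}n\Gamma\le d/4$. By (11) and $\mathrm{KL}\le\ln(1+\chi^2)$,
$$\mathrm{KL}(P_{S\mid F}\,\|\,Q^n)\le\ln\mathbb E\,e^{n\Gamma|\langle w,w'\rangle|^k}\le Cn(\beta/d)^k+\ln3 .$$

There are at most $2^b$ fibers. So for the fiber of a random $w$, $\Pr(\beta>b\ln2+t)\le e^{-t}$, and $\mathbb E\beta^k\le Cb^k$. Averaging over fibers,
$$L/20\le I(\tau(w);S)\le Cn(b/d)^k+\ln3 .$$
For large $N$ this gives $n\ge c(d/b)^kL$. With $n\ge L/(20\Gamma)$, the lower bound follows.

**Step 3: a test.** For a unit vector $u$, the statistic $\operatorname{sign}(\zeta_k(y))H_k(\langle u,x\rangle)$ has mean $\langle u,w\rangle^k\,\mathbb E|\zeta_k|$ and second moment at most 1. Suppose $M$ unit vectors are fixed, and one of them has $|\langle u,w\rangle|\ge t$. Medians of means estimate all the quantities $\langle u,w\rangle^k$ to within $0.1t^k$, with probability $0.95$, from $Ct^{-2k}\ln(2M)$ examples. The vector with the largest absolute estimate then has $|\langle u,w\rangle|\ge0.8t$.

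Apply this to a $1/2$-net of the sphere, with $M\le5^d$ and $t=7/8$. It gives $n^\star\le Cd$. If $b'=\min\{b,d\}<CL$, then $(1+d/b)^kL\ge d/C$, and the upper bound is proved.

**Step 4: the specification.** Suppose $b'\ge CL$. Let $G$ be a shared standard Gaussian $b'\times d$ matrix, and set $\tau_j=\operatorname{sign}(Gw_j)$. Then
$$G^\top\tau_j=\|Gw_j\|_1\,w_j+\sqrt{b'}\,\xi_j,$$
where $\xi_j$ is standard Gaussian in $w_j^\perp$. Put $a=b'\sqrt{2/\pi}$. By Gaussian concentration and a union bound, with probability $0.95$ every $j$ satisfies
$$\|Gw_j\|_1=(1\pm0.01)a,\qquad\|\xi_j\|^2=(1\pm0.01)d,\qquad\sqrt{b'}\,|\langle\xi_j,w\rangle|\le0.01a .$$
So $u_j=G^\top\tau_j/\|G^\top\tau_j\|$ satisfies
$$\langle u_j,w\rangle=t_0\big(\langle w_j,w\rangle\pm0.04\big),\qquad t_0=\frac{a}{\sqrt{a^2+b'd}}\asymp\sqrt{b'/d}.$$
The dock applies Step 3 to $u_1,\dots,u_N$ with $t=0.96t_0$. With $C(d/b')^kL$ examples and overall probability $0.9$, it returns an index with $|\langle w_{\hat\jmath},w\rangle|\ge0.8\cdot0.96-0.04>1/2$. ∎
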